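# The Price of Independent Priors for Thompson Sampling in Uniform Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

For uniform rewards with unknown supports, Thompson sampling (TS) with the prior $\sigma^{-k}$ is known to be asymptotically optimal when $k<1$, and a truncation extends this to every $k$. The optimal constant in this model stays bounded as the gaps vanish, so one can ask whether some prior attains it uniformly over the gaps. We show that no prior that is independent across arms does, under a local mass condition that allows improper and discrete priors. Near a tie, the best arm adds at least half its scale to the coefficient of $\log T$, which doubles the regret of two arms of equal scale. For $k<1$ we determine the regret up to $o(\log T)$, uniformly over bounded instances. The excess is given by a Bessel function, appears at gaps of order $1/\log T$, and is unaffected by truncation. Independence is the cause: for two arms, exact TS with the prior $|\mu_1-\mu_2|^{-1/2}$ has no excess. For any number of arms, a vanishing amount of tempering also removes it.

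## 1 Introduction

In a stochastic multi-armed bandit problem, an agent repeatedly plays one of $K$ arms and observes a reward from that arm alone. Its performance is measured by the regret against the best arm. On a fixed instance, the regret of any reasonable policy grows at least logarithmically, with a coefficient identified by Lai and Robbins (1985) and Burnetas and Katehakis (1996). A policy that attains this coefficient is called asymptotically optimal.

Thompson sampling (Thompson, 1933) plays each arm with its posterior probability of being the best. When the rewards have an unknown scale, its optimality depends on the prior. Honda and Takemura (2014) discovered this for Gaussian rewards. Lee, Chiang and Sugiyama (2024) studied uniform rewards with unknown supports and found that the prior $\sigma^{-k}$ is optimal for $k<1$, whereas the reference prior ($k=1$) and the Jeffreys prior ($k=2$) are not. They also introduced TS with truncation (TS-T), which is optimal for every $k$, and asked whether there is a prior that one can always rely on.

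The uniform model has a special feature. An arm with gap $\Delta$ and scale $\sigma$ contributes $\Delta/\log(1+2\Delta/\sigma)$ to the optimal coefficient (Cowan and Katehakis, 2015). As $\Delta\to0$ this tends to $\sigma/2$, while its Gaussian counterpart diverges. Nearly tied arms are therefore no more expensive in the lower bound than well separated ones. The remainder terms of Lee et al. (2024), however, diverge as the gap closes. This suggests the following question.

> Is there a prior under which TS attains the optimal constant uniformly over the gaps?

For independent priors the answer is no. The known failures of TS occur when the first few rewards of the best arm cluster together. We identify another failure, which occurs after about $\sigma/\Delta$ rewards. The observed maximum of the best arm is then occasionally too small, and the resulting wait for its next play has a tail of order $1/t$. Summed up to the horizon, this tail gives a second logarithmic term. Neither the exponent $k$ nor the truncation has much effect at such sample sizes.

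| Policy | Optimal on each fixed instance | Worst-case excess regret |
|---|---|---|
| TS, thick independent priors | depends on the prior | at least $\frac{\sigma_1}{2}\log T$ (Thm. 1) |
| TS and TS-T, $k<1$ | yes$^L$ | $\frac{\sigma_1}{2}\log T$ (Thm. 2) |
| TS and TS-T, $k=1$ | TS-T only$^L$ | $\frac{\sigma_1}{2}\log T$ (Thm. 2) |
| TS-T, $k>1$ | yes$^L$ | not $O(\log T)$ (Thm. 2) |
| TS, prior $\lvert\mu_1-\mu_2\rvert^{-1/2}$, $K=2$ | yes | $o(\log T)$ (Thm. 3) |
| Tempered TS, reference prior | yes | $o(\log T)$ (Thm. 4) |

*Table 1. Excess over the lower bound, to leading order. Here $\sigma_1$ is the scale of the best arm, and $L$ marks results of Lee et al. (2024).*

Our contributions, collected in Table 1, are the following.

- We prove a lower bound on the excess regret of TS for every independent prior that gives polynomial mass to small sets near a tied instance. It needs no smoothness, and its constant is sharp.
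- We compute the regret of TS and TS-T with $k<1$ for all configurations of gaps at once. For gaps well below $1/\log T$, these optimal priors have the same leading regret as the suboptimal reference prior.
- We remove the excess by a dependent prior for two arms, and by tempering for any number of arms.

## 2 Preliminaries

This section sets up the model and the benchmark for gaps that may depend on the horizon.

### 2.1 Problem Formulation

Fix $K\ge2$. In an instance $\nu$, arm $i$ has reward distribution $\mathrm{Uni}(a_i,b_i)$, with mean $\mu_i=(a_i+b_i)/2$ and scale $\sigma_i=b_i-a_i>0$. In the analysis we label the arms so that $\mu_1\ge\mu_2\ge\dots\ge\mu_K$, and put $\Delta_i=\mu_1-\mu_i$. With $N_i(T)$ the number of plays of arm $i$ in the first $T$ rounds, define
$$\mathrm{Reg}(T)=\sum_i\Delta_iN_i(T),\qquad R_\nu(T)=\mathbb E_\nu[\mathrm{Reg}(T)].$$
For $s\ge1$, let $\mathcal E_s$ be the set of instances with all supports in $[-s/2,s/2]$. The agent does not know $s$.

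The Burnetas–Katehakis coefficient is
$$\kappa(\nu)=\sum_{i:\Delta_i>0}g(\Delta_i,\sigma_i),\qquad g(d,\sigma)=\frac{d}{\log(1+2d/\sigma)}.$$
The function $g$ is half the logarithmic mean of $\sigma$ and $\sigma+2d$. It is increasing in both arguments, extends continuously to $[0,\infty)^2$, and satisfies $\sigma/2\le g\le\sigma/2+d$.

As in Lai (1987), small gaps call for a smaller logarithm. We use the benchmark
$$B_T(\nu)=\sum_i g(\Delta_i,\sigma_i)\lambda_i,\qquad \lambda_i=\log(1+T\Delta_i).$$
On $\mathcal E_s$ it satisfies $B_T(\nu)\le\kappa(\nu)\log T+O(1)$. A policy is *uniformly optimal* if
$$R_\nu(T)\le B_T(\nu)+o(\log T)\quad\text{uniformly on each }\mathcal E_s .$$
The usual change of measure gives the reverse inequality for every policy whose worst-case regret on each $\mathcal E_s$ is $T^{o(1)}$ (Lemma 9).

## 3 Thompson Sampling and Its Priors

Each policy below plays every arm $n_0\ge2$ times. In each later round it draws a sample $\tilde\mu_i$ for every arm and plays an arm with the largest sample, breaking ties uniformly. Let $L_n$ and $H_n$ be the minimum and maximum of the first $n$ rewards of an arm, and put $\hat\mu_n=(L_n+H_n)/2$ and $\hat\sigma_n=H_n-L_n$.

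### 3.1 Independent Priors

A prior for one arm is a measure $\Pi$ on $\{(a,b):a<b\}$ that does not depend on $T$. It may be improper. The posterior is proportional to $(b-a)^{-n}\mathbf 1[a\le L_n,\,b\ge H_n]\,\Pi(da\,db)$. Its normalizing constant is $\mathcal M_n(L_n,H_n)$, where
$$\mathcal M_n(l,h)=\int_{a\le l,\ b\ge h}(b-a)^{-n}\,\Pi(da\,db).$$
For TS to be defined, we assume $0<\mathcal M_{n_0}(l,h)<\infty$ for all $l<h$ that the data can produce. Different arms may have different priors.

We call $\Pi$ *thick* at a point if, for some $c>0$, every axis-parallel square of side $r$ in some neighborhood of that point has mass at least $r^c$. Any density bounded below near the point gives a thick prior. So does the discrete measure that, for each $j\ge1$, puts mass $8^{-j}$ on every nearby point of $2^{-j}\mathbb Z^2$.

### 3.2 Analytical Expressions of the Sampling Distributions

Under the prior $\sigma^{-k}d\mu\,d\sigma$, integrating over $\sigma\ge\hat\sigma_n+2|\mu-\hat\mu_n|$ shows that the posterior of the mean is symmetric about $\hat\mu_n$, with
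$$\mathbb P(\tilde\mu-\hat\mu_n\ge x\mid\text{rewards})=\tfrac12\,(1+2x/\rho_n)^{-m_n},\qquad x\ge0. \tag{1}$$
Here $\rho_n=\hat\sigma_n$ and $m_n=n+k-2$. TS-T uses (1) with $\rho_n=\max(\hat\sigma_n,1/n)$. Both policies take $n_0=\max(2,3-\lceil k\rceil)$. We write
$$m_n=(1-\gamma_n)(n-1),$$
so that these policies have $\gamma_n=(1-k)/(n-1)$.

*Tempered TS* uses (1) with $\rho_n=\hat\sigma_n$, $n_0=2$ and $\gamma_n=1/(1+\sqrt{\log n})$. Equivalently, it combines the reference prior with the likelihood raised to the power $(m_n+1)/n$, which tends to one.

### 3.3 Comparison with Earlier Approaches

The lower bounds of Honda and Takemura (2014) and Lee et al. (2024) also come from long waits of the best arm. They use a fixed sample size and reveal the mean of the competing arm to the agent. Here the sample size diverges and all arms are learned, so we must also show that low samples from the other arms do not end the wait. For this we pass to an instance in which the best arm is suboptimal, an idea that Fan and Glynn (2021) used for regret tails.

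Our upper bounds start from the decomposition of Agrawal and Goyal (2017) and Honda and Takemura (2014). Widening the posterior is a familiar device (Jin et al., 2021), and Jaiswal et al. (2023) study TS with fractional posteriors. Kalvit and Zeevi (2021) study small gaps in regular models. Kleinberg, Slivkins and Upfal (2008) observed that irregular noise densities can improve regret rates.

## 4 Main Results

We state the results here and prove them in the appendices.

**Theorem 1.** *Let $\nu^0$ be an instance with equal means and scales $\sigma_1^0,\dots,\sigma_K^0$. Run TS with independent priors, each thick at the parameter of its arm in $\nu^0$. Then, for every neighborhood $\mathcal U$ of $\nu^0$,*
$$\limsup_{T\to\infty}\ \sup_{\nu\in\mathcal U}\left(\frac{R_\nu(T)}{\log T}-\kappa(\nu)\right)\ge\frac12\max_i\sigma_i^0,
\qquad
\limsup_{T\to\infty}\ \sup_{\nu\in\mathcal U}\frac{R_\nu(T)}{\log T}\ge\frac12\sum_{i=1}^K\sigma_i^0 .$$
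*In particular, TS is not uniformly optimal.*

Near a tie, the lower bound charges $\sigma_i/2$ for each suboptimal arm. Theorem 1 says that TS pays for the best arm as well. With equal scales it loses a factor $K/(K-1)$. With unequal scales the factor can be arbitrarily large.

The next theorem shows that these constants are sharp and describes where the excess appears. Let
$$\Phi(y)=\int_0^\infty\!\!\int_0^1e^{-x-yu/x}\,du\,dx=\frac1y-2K_2(2\sqrt y),$$
where $K_2$ is the modified Bessel function of the second kind. The function $\Phi$ decreases from $\Phi(0)=1$ to $0$, and $y\Phi(y)$ increases to $1$.

**Theorem 2.** *Consider TS or TS-T with the prior $\sigma^{-k}$.*

*(a) If $k<1$, then uniformly on each $\mathcal E_s$,*
$$R_\nu(T)=B_T(\nu)+\frac{\sigma_1}{2}\,\lambda_2\,\Phi\!\left(\frac{2(1-k)\Delta_2\lambda_2}{\sigma_1}\right)+o(\log T). \tag{2}$$

*(b) If $k=1$, the right side of (2) is an upper bound uniformly on $\mathcal E_s$. For each fixed $C$, equality holds uniformly over the instances in $\mathcal E_s$ with $\Delta_2\le C/\log T$.*

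*(c) If $k>1$, then $\limsup_{T\to\infty}\sup_{\nu\in\mathcal E_s}R_\nu(T)/\log T=\infty$.*

For a fixed instance and $k<1$, the middle term of (2) is bounded, which recovers asymptotic optimality. If instead all gaps are $o(1/\log T)$, then every $k\le1$ gives
$$R_\nu(T)=\frac{\sigma_1}{2}\log(1+T\Delta_2)+\sum_{i\ge2}\frac{\sigma_i}{2}\log(1+T\Delta_i)+o(\log T).$$
Part (c) is of interest for TS-T. With the Jeffreys prior, that policy is optimal on every fixed instance, yet its worst-case regret is not even of logarithmic order.

The independence assumption in Theorem 1 cannot be dropped.

**Theorem 3.** *For $K=2$, exact TS with $n_0=3$ and the joint prior*
$$|\mu_1-\mu_2|^{-1/2}\,d\mu_1\,d\mu_2\,d\sigma_1\,d\sigma_2$$
*is uniformly optimal.*

This is the uniform prior in another parameterization, namely the two scales, the sum of the means and the signed square root of their difference. Lee et al. (2024) showed that reparameterizing a single arm can destroy the optimality of the uniform prior. By Theorem 1, no smooth reparameterization of single arms makes it uniformly optimal. By Theorem 3, a joint reparameterization does.

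**Theorem 4.** *For every $K$, tempered TS is uniformly optimal.*

The policies in Theorems 3 and 4 do not use the horizon. Unlike TS-T, they are also unaffected by the unit in which rewards are measured.

## 5 Conclusion

In uniform bandits, the exponent of the prior and the truncation control what happens after a few unlucky rewards. They leave a second source of logarithmic regret, which is present near ties under every thick independent prior. We computed this term and showed that a dependent prior or slight tempering removes it.

Theorem 1 does not cover priors that depend on the horizon or violate the mass condition. We also leave open whether exact TS with a dependent prior can be uniformly optimal for $K\ge3$.

## References

- S. Agrawal and N. Goyal. Near-optimal regret bounds for Thompson sampling. *Journal of the ACM*, 2017.
- A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 1996.
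- W. Cowan and M. N. Katehakis. An asymptotically optimal policy for uniform bandits of unknown support. arXiv:1505.01918, 2015.
- L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv preprint, 2021.
- J. Honda and A. Takemura. Optimality of Thompson sampling for Gaussian bandits depends on priors. *AISTATS*, 2014.
- P. Jaiswal, D. Pati, A. Bhattacharya and B. K. Mallick. Generalized regret analysis of Thompson sampling using fractional posteriors. arXiv:2309.06349, 2023.
- T. Jin, P. Xu, J. Shi, X. Xiao and Q. Gu. MOTS: Minimax optimal Thompson sampling. *ICML*, 2021.
- A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. arXiv:2106.02126, 2021.
- R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.
- T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 1987.
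- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- J. Lee, C.-K. Chiang and M. Sugiyama. The choice of noninformative priors for Thompson sampling in multiparameter bandit models. *AAAI*, 2024. arXiv:2302.14407.
- W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.

## Appendix A. Proofs of the Upper Bounds

In both appendices, $\Lambda=\log T$ and $\epsilon\in(0,1/4)$. The positive constants $c,C$ may change from line to line and may depend on $K$, $s$, $\epsilon$ and the policy. We first let $T\to\infty$ and then $\epsilon\to0$. A uniform statement may be checked along an arbitrary sequence of instances, passing to subsequences when convenient.

### A.1 Proof Outline and Main Lemmas

Draw all rewards in advance. Let $p_{i,n}(v)$ be the probability, given the rewards, that arm $i$ draws a sample of at least $v$ after $n$ plays. Define
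$$J_i(u,\tau)=\#\{n\ge n_0:p_{i,n}(u)>1/\tau\}+\frac T\tau,\qquad A_i(v)=\sum_{n\ge n_0}\frac{1-p_{i,n}(v)}{p_{i,n}(v)}.$$
Both depend only on the rewards of arm $i$. When the arms are sampled independently, two standard bounds hold conditionally on all rewards.

- **(GO)** The expected number of plays of arm $i$ with a sample of at least $u$ is at most $J_i(u,\tau)$. Indeed, the arm is played at most once at each count $n$.
- **(BO)** For every $i$, the expected number of rounds with all samples below $v$ is at most $A_i(v)$. Indeed, at count $n$, each round in which the other samples are below $v$ ends that count if $\tilde\mu_i\ge v$, which has probability $p_{i,n}(v)$.

The next three lemmas concern one arm $\mathrm{Uni}(a,b)$ of an instance in $\mathcal E_s$, sampled by a policy of Section 3.2. These policies satisfy $m_n\ge cn$, $m_n/n\to1$ and $\rho_n\le s$.

If $|\hat\mu_n-\mu|>x/2$, then $L_n-a>x$ or $b-H_n>x$. Combining this with (1), a sample $\tilde\mu_n$ drawn after $n$ rewards satisfies
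$$\mathbb P(|\tilde\mu_n-\mu|\ge x)\le 2e^{-nx/s}+(1+x/s)^{-m_n}\le3e^{-cnx},\qquad 0<x\le s. \tag{3}$$

**Lemma 5.** *For $0<d\le s$ and $\tau\ge1$, let $V=\mathbb E\,\#\{n\ge n_0:p_n(\mu+d)>1/\tau\}$. Then $dV\le C(1+\log\tau)$. If $\log\tau=O(\Lambda)$, then also $dV\le g(d,\sigma)\log\tau+o(\Lambda)$, uniformly.*

For a level $v=\mu-\delta\sigma$ with $\delta>0$, put $q=(1-2\delta)_+$ and define the *depth*
$$Z_n=(n-1)\log\bigl(1+2(v-\hat\mu_n)_+/\hat\sigma_n\bigr).$$
On $\{Z_n>0\}$, (1) gives $1/p_n(v)\le2e^{(1-\gamma_n)Z_n}$, with equality when $\rho_n=\hat\sigma_n$. If $\delta\ge1/2$, all depths vanish.

**Lemma 6.** *Let $\delta<1/2$ and $n\ge2$. Then $\mathbb P(Z_n>z)=\frac12q^ne^{-z}$ for $z\ge0$. Given $Z_n>0$, the variable $U_n=(v-L_n)/(v-a)$ is independent of $Z_n$ and has density $nu^{n-1}$ on $[0,1]$, and $\hat\sigma_n=\sigma qU_ne^{-Z_n/(n-1)}$. Moreover,*
$$\mathbb P\Bigl(\sup_{n\ge2}Z_n>z\Bigr)\le\tfrac12e^{-z}\Bigl(1+(z+2)\log\frac1{2\delta}\Bigr). \tag{4}$$

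The first formula of Lemma 6 is essentially a computation of Cowan and Katehakis (2015). Now define
$$S(\delta,z)=\delta\sum_{n\ge n_0}(1-2\delta)_+^n\int_0^ze^{-\gamma_nu}\,du .$$
When all $\gamma_n\ge0$, this function is $\frac12$-Lipschitz in $z$, and so is at most $z/2$.

**Lemma 7.** *Suppose that all $\gamma_n\ge0$. For large $T$, $T^{-2}\le d\le s$ and $0<t\le T$,*
$$d\,\mathbb E\min\{t,A(\mu-d)\}\le\sigma S\bigl(d/\sigma,\log(1+td)\bigr)+C\log\Lambda .$$

### A.2 Proof of Theorem 4 and the Upper Bounds in Theorem 2

Assume that all $\gamma_n\ge0$. The initial plays and the arms with $\Delta_i<1/T$ cost $O(1)$. We divide the plays of every other arm $i$ into three types, according to the winning sample.

**(i) The sample is at least $\mu_1-\epsilon\Delta_i$.** Apply (GO) and Lemma 5 with $d=(1-\epsilon)\Delta_i$ and $\tau=1+T\Delta_i$. The regret is at most $g(\Delta_i,\sigma_i)\lambda_i/(1-\epsilon)+o(\Lambda)$.

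**(ii) The sample lies in $[\mu_i+\epsilon\Delta_i,\ \mu_1-\epsilon\Delta_i)$.** Given the rewards, the expected number of these plays is at most
$$\min\{T,\ J_i(\mu_i+\epsilon\Delta_i,T),\ A_1(\mu_1-\epsilon\Delta_i)\}.$$
The two random terms are independent, and $\mathbb EJ_i\le C\Lambda/\Delta_i$ by Lemma 5. By concavity we may replace $J_i$ by this bound. Lemma 7 with $t=\min\{T,C\Lambda/\Delta_i\}$ then gives regret $O(\log\Lambda)$.

**(iii) The sample is below $\mu_i+\epsilon\Delta_i$.** Suppose first that $\Delta_2\le(1-2\epsilon)\Delta_i$. Then both $\mu_1$ and $\mu_2$ exceed this level by at least $d=\epsilon\Delta_i$. Write $A_j=A_j(\mu_j-d)$ for $j=1,2$. These variables are independent, and Lemma 7 gives $\mathbb P(A_j>t)\le C\Lambda/(td)$ for $t\le T$. With $t_1=\min\{T,\Lambda^2/d\}$,
$$\mathbb E\min\{T,A_1,A_2\}\le\mathbb E\min\{t_1,A_1\}+\int_{t_1}^T\Bigl(\frac{C\Lambda}{td}\Bigr)^2dt\le\frac{C\log\Lambda}{d}.$$
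By (BO), the regret is again $O(\log\Lambda)$.

The remaining arms satisfy $\Delta_2\le\Delta_i<\Delta_2/(1-2\epsilon)$, and they exist only if $\Delta_2\ge1/(2T)$. All their plays of type (iii) occur in rounds with every sample below $\mu_1-(1-\epsilon)\Delta_2$. A single application of (BO) and Lemma 7 covers them together.

With $\delta=(1-\epsilon)\Delta_2/\sigma_1$, we have shown
$$R_\nu(T)\le(1-2\epsilon)^{-2}\bigl(B_T(\nu)+\sigma_1S(\delta,\lambda_2)\bigr)+o(\Lambda). \tag{5}$$
It remains to evaluate $S$. If $\Delta_2<1/(2T)$, then $S=O(1)$, so assume otherwise.

For $k=1$, the bound $S\le\lambda_2/2$ suffices.

For $k<1$, we claim that
$$S(\delta,\lambda_2)=\tfrac12\lambda_2\Phi\bigl(2(1-k)\delta\lambda_2\bigr)+o(\Lambda).$$
If $\delta$ stays bounded away from zero, both $S$ and the first term on the right are $O(1)$. If $\delta\to0$ and $\delta\lambda_2\to y\in[0,\infty]$, put $x=2\delta n$. Since $(1-2\delta)^n\le e^{-x}$, dominated convergence gives
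$$\frac{S(\delta,\lambda_2)}{\lambda_2}=\delta\sum_{n\ge n_0}(1-2\delta)^n\int_0^1e^{-(1-k)\lambda_2u/(n-1)}du\ \longrightarrow\ \tfrac12\Phi\bigl(2(1-k)y\bigr).$$
This proves the claim. To remove the factor $1-\epsilon$ from $\delta$, use $\Phi((1-\epsilon)y)\le\Phi(y)/(1-\epsilon)$.

For tempered TS and $\delta<1/2$, Jensen's inequality for a geometric variable of mean $1/(2\delta)$ gives
$$S\le\delta\sum_{n\ge2}(1-2\delta)^n\bigl(1+\sqrt{\log n}\bigr)\le\tfrac12\Bigl(1+\sqrt{\log(1/2\delta)}\Bigr)=O(\sqrt\Lambda).$$
For $\delta\ge1/2$ we have $S=0$. Letting $\epsilon\to0$ in (5) completes the proof in all three cases. ∎

We record one more consequence for Appendix B. Split the plays of arm $i$ at the level $(\mu_1+\mu_i)/2$, and apply Lemmas 5 and 7 at a horizon $t\le T$ with $\tau=1+t\Delta_i$. If all $\gamma_n\ge0$ and $\Delta_i\ge2T^{-2}$, then
$$\mathbb EN_i(t)\le C\,\frac{\log(1+t\Delta_i)+\log\Lambda}{\Delta_i}. \tag{6}$$
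The right side is decreasing in $\Delta_i$.

### A.3 Proofs of Lemmas 5–7

*Proof of Lemma 5.* The expected number of $n$ with $L_n-a>\epsilon d$ is at most $s/(\epsilon d)$. For every other $n$ we have $\hat\mu_n\le\mu+\epsilon d$, so
$$p_n(\mu+d)\le\bigl(1+2(1-\epsilon)d/\rho_n\bigr)^{-m_n}\le\exp\Bigl(-\frac{(1-\epsilon)m_nd}{g(d,\rho_n)}\Bigr).$$
The first claim follows from $m_n\ge cn$ and $g(d,\rho_n)\le2s$.

For the second, the indices $n\le\sqrt\Lambda$ contribute at most $s\sqrt\Lambda$ to $dV$. For larger $n$ we have $m_n\ge(1-o(1))n$ and $\rho_n\le\sigma+o(1)$. Since $g$ is uniformly continuous on $[0,s]^2$, we obtain $dV\le g(d,\sigma)\log\tau/(1-\epsilon)+o(\Lambda)$. Let $\epsilon\to0$. ∎

*Proof of Lemma 6.* The pair $(L_n,H_n)$ has density $n(n-1)(h-l)^{n-2}/\sigma^n$ on $a\le l<h\le b$. The event $Z_n>z$ is the event $H_n-L_n<2(v-L_n)e^{-z/(n-1)}$. On this region the constraint $h\le b$ holds automatically, because $2v-a\le b$. Integrating over $h$ gives
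$$\mathbb P(L_n\in dl,\ Z_n>z)=n\sigma^{-n}\bigl(2(v-l)\bigr)^{n-1}e^{-z}\,dl,\qquad a\le l\le v.$$
Since $2(v-a)=q\sigma$, this proves all claims except (4).

If $Z_n>z$, the depth stays above $z$ until a reward falls outside the current range, which eventually happens almost surely. Hence
$$\mathbb P\Bigl(\sup_nZ_n>z\Bigr)\le\sum_{n\ge2}\mathbb E\bigl[(1-\hat\sigma_n/\sigma)\mathbf 1[Z_n>z]\bigr].$$
We have $1-\hat\sigma_n/\sigma\le2\delta+(1-U_n)+Z_n/(n-1)$. Given $Z_n>z$, the mean of this bound is at most $2\delta+(z+2)/(n-1)$. Summing against $\frac12q^ne^{-z}$ gives (4). ∎

*Proof of Lemma 7.* Let $v=\mu-d$ and $\delta=d/\sigma$. When $Z_n=0$ we have $p_n(v)\ge1/2$, so the corresponding term of $A(v)$ is at most $2(1-p_n(v))$. By (3), these terms have total expectation at most $C/d$.

Put $z=\log(1+td)+3\log\Lambda$. Lemma 6 gives
$$d\,\mathbb E\min\{t,A(v)\}\le C+td\,\mathbb P\Bigl(\sup_nZ_n>z\Bigr)+\sigma S(\delta,z).$$
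Both $z$ and $\log(1/\delta)$ are at most $C\Lambda$, so the middle term is $O(1)$ by (4). The Lipschitz property of $S$ finishes the proof. ∎

### A.4 Proof of Theorem 3

The posterior density of the two means is proportional to $f_1(y_1)f_2(y_2)|y_1-y_2|^{-1/2}$, where $f_i$ is the density of (1) with $k=0$. It is proper because the $f_i$ are bounded. We first describe one sample conditionally on the other.

Center the density $f$ of one arm at zero, and write $m=n-2\ge1$ and $\hat\sigma=\hat\sigma_n$. For $x\ge0$, put
$$z(x)=m\log(1+2x/\hat\sigma),\qquad\chi(x)=e^{-z(x)}\sqrt{1+\min\{z(x),m\}}.$$
The function $\chi$ is decreasing, and $\chi(0)=1$.

**Lemma 8.** *Let $Y$ have density proportional to $f(y)|y-w|^{-1/2}$. Then, with absolute constants,*

1. *$\mathbb P(Y\ge x)\le C\chi(x)$ for every $x\ge w_+$;*
2. *$\mathbb P(Y\ge w)\ge c\chi(w_+)$.*

*Proof.* Let $r=\hat\sigma/(2m)$. Each of $[-r,0]$ and $[0,r]$ has $f$-mass at least $1/4$, and Bernoulli's inequality gives $f(y)\le1/(2(r+|y|))$. Splitting the integral at $|y-w|=(r+|w|)/2$ for the upper bound, we obtain
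$$\int f(y)|y-w|^{-1/2}dy\asymp(r+|w|)^{-1/2}.$$
For $x\ge0$, direct integration gives
$$I(x):=\int_x^\infty f(y)(y-x)^{-1/2}dy=\tfrac12e^{-z(x)}\,\frac{m\,\mathrm B(\frac12,m+\frac12)}{\sqrt{\hat\sigma/2+x}},$$
where $\mathrm B$ is the beta function. Now $m\,\mathrm B(\frac12,m+\frac12)\asymp\sqrt m$, and
$$\frac{m(r+x)}{\hat\sigma/2+x}=1+(m-1)\bigl(1-e^{-z(x)/m}\bigr)\asymp1+\min\{z(x),m\}.$$
Thus $\sqrt{r+x}\,I(x)\asymp\chi(x)$. This proves the second claim for $w\ge0$. For $w<0$, the interval $[0,r]$ alone has probability at least $c$.

For $y>x\ge w_+$, we have
$$\frac{r+|w|}{y-w}\le\frac{(r+x)+(x-w)}{(y-x)+(x-w)}\le1+\frac{r+x}{y-x}.$$
Hence $\mathbb P(Y\ge x)\le C\bigl(e^{-z(x)}+\sqrt{r+x}\,I(x)\bigr)\le C\chi(x)$. ∎

*Proof of Theorem 3.* We may assume $\Delta=\Delta_2\ge1/T$. Put $d=\epsilon\Delta$ and $v=\mu_1-d$. The symbol $p_{i,n}$ still denotes the tail of $f_i$.

Consider first the plays of arm 2 with $\tilde\mu_2\ge v$. At count $n$, such a play has probability at most $Cp_{2,n}(v)^{1-\epsilon}$. This is trivial if $p_{2,n}(v)>1/2$. Otherwise it follows by conditioning on $\tilde\mu_1$ and applying Lemma 8(1) at the level $\max\{v,\tilde\mu_1\}$. With $\tau=(1+T\Delta)^{1/(1-\epsilon)}$, the expected number of these plays is at most
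$$\mathbb E\,\#\{n:p_{2,n}(v)>1/\tau\}+C/\Delta.$$
By Lemma 5, their regret is at most $(1-\epsilon)^{-2}B_T(\nu)+o(\Lambda)$.

Next consider the rounds with $\tilde\mu_2<v$ while arm 1 has count $n$. Each of them plays arm 1 with conditional probability at least
$$\pi_n=\inf_{w<v}\mathbb P(\tilde\mu_1>w\mid\tilde\mu_2=w),$$
which depends only on the rewards of arm 1. These rounds therefore contain at most $(1-\pi_n)/\pi_n$ plays of arm 2 in conditional expectation.

If $Z_n=0$, Lemma 8 and symmetry give $\pi_n\ge c$ and $1-\pi_n\le C\sqrt{1-p_{1,n}(v)}$. By (3) and Jensen's inequality, these terms have total expectation at most $C/d$.

If $Z_n>0$, then $\pi_n\ge c\chi(v-\hat\mu_n)$, and $z(v-\hat\mu_n)=\frac{n-2}{n-1}Z_n\ge Z_n/2$. Lemma 6 gives
$$\mathbb E\bigl[\pi_n^{-1}\mathbf 1[0<Z_n\le\Lambda]\bigr]\le Cq^n\int_0^\Lambda e^{-u/(n-1)}\Bigl(\frac1{\sqrt{1+u}}+\frac1{\sqrt n}\Bigr)du\le Cq^n\sqrt\Lambda .$$
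Finally, $T\,\mathbb P(\sup_nZ_n>\Lambda)\le\sum_nq^n\le s/d$. The plays with $\tilde\mu_2<v$ thus cost $O(\sqrt\Lambda)$ in total. Let $\epsilon\to0$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof Outline and Main Lemmas

We use the decomposition
$$R_\nu(T)=\mathbb E\min\{\mathrm{Reg}(T),B_T(\nu)\}+\mathbb E\bigl(\mathrm{Reg}(T)-B_T(\nu)\bigr)_+ . \tag{7}$$
The first term accounts for ordinary exploration and the second for long waits of the best arm. Throughout, $\nu$ denotes a sequence of instances in $\mathcal E_s$ indexed by $T$.

**Lemma 9.** *Let $\nu^{i,\epsilon}$ be obtained from $\nu$ by increasing $b_i$ by $2(1+\epsilon)\Delta_i$. Suppose that a policy satisfies $\max_iR_{\nu^{i,\epsilon}}(T)\le T^{o(1)}$ for every fixed $\epsilon$. Then the first term of (7) is $B_T(\nu)-o(\Lambda)$.*

*Proof.* Arms with $T\Delta_i<T^\epsilon$ contribute at most $2Ks(\epsilon\Lambda+1)$ to $B_T(\nu)$. For any other arm, let $I_i=\log(1+2\Delta_i/\sigma_i)$ and $n=(1-\epsilon)\lambda_i/I_i$. Then $n\le T/2$ for large $T$.

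Each reward of arm $i$ under $\nu$ multiplies the likelihood ratio of $\nu^{i,\epsilon}$ to $\nu$ by at least $e^{-(1+\epsilon)I_i}$. Under $\nu^{i,\epsilon}$, every other arm has gap at least $\epsilon\Delta_i$. Markov's inequality gives
$$\mathbb P_\nu(N_i(T)\le n)\le e^{(1-\epsilon^2)\lambda_i}\,\frac{2R_{\nu^{i,\epsilon}}(T)}{\epsilon\Delta_iT}\longrightarrow0 .$$
Since $\Delta_in=(1-\epsilon)g(\Delta_i,\sigma_i)\lambda_i$, the claim follows on letting $\epsilon\to0$. ∎

For the second term, suppose that $\Delta:=\Delta_2\to0$ and $T\Delta\ge T^c$. Put
$$t_0=\lceil\Lambda^2/\Delta\rceil,\qquad v=\mu_2-2\epsilon\Delta,\qquad\mathcal N=\mathbb N\cap\Bigl[\frac\epsilon\Delta,\frac1{\epsilon\Delta}\Bigr].$$
Let $\mathcal D$ be a measurable set of pairs $a_1\le l<h\le b_1$ with $(l+h)/2\le\mu_2-\Delta\sqrt\Lambda$. Write $\nu[l,h]$ for the instance in which arm 1 is replaced by $\mathrm{Uni}(l,h)$. We need two conditions.

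- **(H1)** For $(l,h)\in\mathcal D$ and $x\in\{\epsilon\Delta,\Delta\sqrt\Lambda\}$, every arm $i$ with gap at least $x$ in $\nu[l,h]$ satisfies $\mathbb E_{\nu[l,h]}N_i(t_0)\le C(\log\Lambda)/x$.
- **(H2)** For $i\ge2$ and $t_0/(2K)\le n\le T$, a sample of arm $i$ drawn after $n$ rewards is below $\mu_i-\epsilon\Delta$ with probability at most $T^{-3}$.

**Lemma 10.** *Suppose that the arms are sampled independently, each from a distribution determined by its own $(n,L_n,H_n)$. Under (H1) and (H2), the second term of (7) is at least $(1-o(1))\Psi-O(1)$, where*
$$\Psi=\Delta\sum_{n\in\mathcal N}\mathbb E\left[\mathbf 1[(L_n,H_n)\in\mathcal D]\,\min\Bigl\{\frac1{p_{1,n}(v)},\frac{T\Delta}{\Lambda}\Bigr\}\right]$$
*and $(L_n,H_n)$ refers to arm 1.*

*Proof.* Given the rewards, draw in advance an i.i.d. list of samples for each arm and each count. Successive rounds at that count use successive entries of the list. Let $j=\lceil\Lambda^{-1/4}/\Delta\rceil+n_0$, so that $j/n\to0$ uniformly over $n\in\mathcal N$. Define two events.

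- $\mathcal A$: in the first $t_0$ rounds, arm 1 is played at most $j$ times, and the arms $i\ge2$ with $\mu_i<\mu_2-\epsilon\Delta$ are played at most $t_0/4$ times in total.
- $\mathcal B$: for all $i\ge2$ and all counts in $[t_0/(2K),T]$, the first $T$ entries of the list are at least $\mu_i-\epsilon\Delta$.

*Step 1: both events are likely, given a state in $\mathcal D$.* By (H1) and Markov's inequality, $\mathbb P_{\nu[l,h]}(\mathcal A^c)=o(1)$ uniformly on $\mathcal D$. Among the variables of arm 1, the event $\mathcal A$ depends only on the first $j$ rewards and the lists for counts at most $j$.

Fix $n\in\mathcal N$ and condition on $(L_n,H_n)=(l,h)\in\mathcal D$. With probability at least $1-2j/n$, neither extreme is among the first $j$ rewards. In that case those rewards are i.i.d. $\mathrm{Uni}(l,h)$. Therefore
$$\mathbb P_\nu(\mathcal A^c\mid L_n=l,H_n=h)\le 2j/n+\mathbb P_{\nu[l,h]}(\mathcal A^c)=o(1).$$
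The event $\mathcal B$ is independent of arm 1, and $\mathbb P(\mathcal B^c)\le K/T$ by (H2).

*Step 2: on $\mathcal A\cap\mathcal B$, arm 1 must wait.* The first $t_0$ rounds already cost at least $\Delta(t_0-j)\ge B_T(\nu)$ for large $T$. By then, some arm $i\ge2$ with $\mu_i\ge\mu_2-\epsilon\Delta$ has at least $t_0/(2K)$ plays, and all its later samples are at least $v$. After round $t_0$, arm 1 can thus be played only when its sample is at least $v$.

Let $\Gamma_n$ be the number of entries that precede the first entry of at least $v$ in the list of arm 1 at count $n$. Put $M=\lfloor\epsilon\Delta T/2\rfloor$. If arm 1 leaves every count in $\mathcal N$ by round $T$, it is passed over at least $\sum_{n\in\mathcal N}\Gamma_n$ times after round $t_0$. Otherwise it is passed over at least $T-t_0-1/(\epsilon\Delta)\ge T/2\ge M|\mathcal N|$ times after round $t_0$. In both cases,
$$\mathrm{Reg}(T)-B_T(\nu)\ge\Delta\sum_{n\in\mathcal N}\min\{\Gamma_n,M\}.$$

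*Step 3: expectations.* Since $n>j$, the variable $\Gamma_n$ is independent of $\mathcal A\cap\mathcal B$ given the rewards. With $p=p_{1,n}(v)$ and $y=T\Delta/\Lambda$,
$$\mathbb E[\min\{\Gamma_n,M\}\mid\text{rewards}]=\sum_{r=1}^M(1-p)^r\ge\bigl(\min\{1/p,y\}-1\bigr)\bigl(1-e^{-M/y}\bigr),$$
as one sees by increasing $p$ to $\max\{p,1/y\}$. Now use Step 1, $M/y\to\infty$ and $\Delta|\mathcal N|=O(1)$. ∎

### B.2 Proof of the Lower Bounds in Theorem 2

Let $k\le1$. The upper bound on $\mathcal E_{9s}$ verifies the hypothesis of Lemma 9. That lemma settles every sequence along which the middle term of (2) is $o(\Lambda)$. In (a), and in the equality case of (b), we may therefore assume
$$\sigma_1\to\sigma>0,\qquad\lambda_2\ge c\Lambda,\qquad\Delta\lambda_2/\sigma_1\to y<\infty .$$
Let $\mathcal D$ consist of all admissible pairs. Condition (H1) follows from (6), and (H2) follows from (3).

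Apply Lemma 6 to arm 1 at the level $v$, so that $q=1-2(1+2\epsilon)\Delta/\sigma_1$. For $n\in\mathcal N$, consider the event
$$\Lambda^{3/4}\le Z_n\le\lambda_2-2\log\Lambda,\qquad U_n\ge1/2 .$$
On this event $Z_n/(n-1)$ is bounded. Hence $\hat\sigma_n\ge c$, and the truncation is inactive for large $T$. Also
$$v-\hat\mu_n\ge\frac{\hat\sigma_nZ_n}{2(n-1)}\ge c\Delta\Lambda^{3/4},$$
so $(L_n,H_n)\in\mathcal D$. Finally, $1/p_{1,n}(v)=2e^{(1-\gamma_n)Z_n}\le Ce^{\lambda_2}/\Lambda^2\le T\Delta/\Lambda$. It follows that
$$\Psi\ge\Delta\sum_{n\in\mathcal N}(1-2^{-n})\,q^n\int_{\Lambda^{3/4}}^{\lambda_2-2\log\Lambda}e^{-(1-k)u/(n-1)}\,du .$$
This is a Riemann sum in $x=2\Delta n/\sigma_1$, and
$$\liminf\frac\Psi{\lambda_2}\ge\frac\sigma2\int_{2\epsilon/\sigma}^{2/(\epsilon\sigma)}\!\!\int_0^1e^{-(1+2\epsilon)x-2(1-k)yu/x}\,du\,dx. \tag{8}$$
As $\epsilon\to0$, the right side tends to $\frac\sigma2\Phi(2(1-k)y)$. Together with (7) and Lemmas 9 and 10, this proves (a) and (b).

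For (c), suppose on the contrary that $R_\nu(t)\le C\log t$ on $\mathcal E_s$ for all $t\ge2$. Take $\mu_1=0$, all scales equal to $1/2$, and $\Delta_i=1/\Lambda$ for $i\ge2$. Then (H1) holds because $\log t_0=O(\log\Lambda)$, and (H2) follows from (3). The derivation of (8) is valid for every fixed $k$, and here $y=2$. For $k>1$ its right side diverges as $\epsilon\to0$. By Lemma 10, this contradicts the assumed bound. ∎

### B.3 Proof of Theorem 1

We may shrink $\mathcal U$ to a bounded set. If $\sup_{\mathcal U}R_\nu(t)/\log t$ is unbounded, both claims hold. We therefore assume
$$R_\nu(t)\le C\log t\qquad\text{for all }\nu\in\mathcal U,\ t\ge2. \tag{9}$$
Call an arm of largest scale in $\nu^0$ arm 1. After an affine change of the rewards and priors, we may assume that it is $\mathrm{Uni}(0,1)$. Constants may now also depend on $\nu^0$ and $\mathcal U$. Put
$$\Delta=\Lambda^{-6},\qquad w=\Lambda^{-4},\qquad D=\sqrt\Lambda .$$
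For $(a,b)\in[0,w]\times[1,1+w]$, let $\nu_{a,b}$ be the instance in which arm 1 is $\mathrm{Uni}(a,b)$ and the other arms of $\nu^0$ are translated to have mean $(a+b)/2-\Delta$. Let $\mathcal D$ consist of the admissible pairs with $l\le2w$ and $h\ge1-w$.

An irregular prior may favor some of these instances, so we bound the average of $\Psi$ over $(a,b)$.

**Step 1: the hypotheses of Lemmas 9 and 10.** All instances that occur in these lemmas lie in $\mathcal U$ for large $T$. Thus (9) gives (H1) and the hypothesis of Lemma 9.

For (H2), fix $i\ge2$ and let $x=\epsilon\Delta$. With probability at least $1-2e^{-cnx}$, both extremes of arm $i$ are within $x/8$ of its endpoints. On this event, every interval that contains the data and has midpoint below $\mu_i-x$ has length at least $\sigma_i+x$. The square $[a_i-x/4,a_i]\times[b_i,b_i+x/4]$ has prior mass at least $x^C$. Its intervals contain the data and have length at most $\sigma_i+x/2$. Moreover, $\mathcal M_{n_0}(L_n,H_n)$ is at most its value at the middle third of the support of arm $i$ in $\nu^0$. The posterior probability of a mean below $\mu_i-x$ is therefore at most
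$$Cx^{-C}\Bigl(\frac{\sigma_i+x/2}{\sigma_i+x}\Bigr)^n\le Cx^{-C}e^{-cnx}.$$
Since $nx\ge c\Lambda^2$, (H2) follows.

**Step 2: a local form of the posterior.** Fix $n\in\mathcal N$, so that $n\asymp\Lambda^6$. All estimates below are uniform in $n$. For $(l,h)$ within $O(w)$ of $(0,1)$, give a parameter $(a',b')$ the coordinates $\alpha=n(l-a')$ and $\beta=n(b'-h)$. With $\Pi$ the prior of arm 1, define
$$F(l,h)=\int_{0\le\alpha\le2D,\ 0\le\beta\le D}e^{-\alpha-\beta}\,d\Pi,\qquad G(l,h)=\int_{0\le\alpha\le\beta\le D}e^{-\alpha-\beta}\,d\Pi .$$
Thickness on the square $(\alpha,\beta)\in[0,1]\times[1,2]$ and finiteness of $\mathcal M_{n_0}(1/3,2/3)$ give
$$\Lambda^{-C}\le G\le F\le C. \tag{10}$$

Parameterize the state of arm 1 by
$$l=a+x/n,\qquad h^*=2v-l,\qquad h=h^*-u/n,$$
with $x\in[0,1/\epsilon]$ and $u\in W:=[\epsilon\Lambda,(1-\epsilon)\Lambda]$. These states have midpoint $v-u/(2n)$ and belong to $\mathcal D$ for large $T$. Since $\Lambda w\to0$ and $\Lambda^2/n\to0$, the density of $(L_n,H_n)$ in the coordinates $(x,u)$ is
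$$(1+o(1))\,e^{-2(1+2\epsilon)\Delta n-2x-u}. \tag{11}$$

In the coordinates centered at $(l,h^*)$, an interval contains $[l,h]$ and has midpoint at least $v$ exactly when $0\le\alpha\le\beta$. The contribution of these intervals to $\mathcal M_n(l,h)$ is at most
$$(h^*-l)^{-n}\bigl((1+o(1))G(l,h^*)+Ce^{-D/2}\bigr).$$
Here the second term covers $\beta>D$. In that region $((h^*-l)/(b'-a'))^{n-n_0}\le e^{-D/2}$, and the remaining factor has bounded integral. By (10), this term is $o(G)$.

We also have $\mathcal M_n(l,h)\ge(1-o(1))(h-l)^{-n}F(l,h)$. Dividing gives
$$\frac1{p_{1,n}(v)}\ge(1-o(1))\,e^u\,\frac{F(l,h^*-u/n)}{G(l,h^*)} .$$
The right side is at most $T^{1-\epsilon}\Lambda^C\le T\Delta/\Lambda$, so it also bounds the minimum in $\Psi$ from below. By (11), the $n$-th expectation in $\Psi$ is at least
$$(1-o(1))\,e^{-2(1+2\epsilon)\Delta n}\int_0^{1/\epsilon}e^{-2x}\ \frac{\int_WF(l,h^*-u/n)\,du}{G(l,h^*)}\ dx. \tag{12}$$

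**Step 3: $F$ contains two copies of $G$ on average.** Let $W'$ be $W$ with a length $D$ removed from each end. For every prior,
$$\int_WF\Bigl(l,h-\frac un\Bigr)du\ \ge\ (1-e^{-D})\int_{W'}\left[G\Bigl(l,h-\frac un\Bigr)+\int_0^De^{-r}\,G\Bigl(l-\frac rn,h-\frac un\Bigr)dr\right]du. \tag{13}$$
Both sides are linear in $\Pi$, so it suffices to check a unit mass with coordinates $(\alpha,\beta)$ relative to $(l,h)$. The right side vanishes unless $0\le\alpha\le2D$ and $\beta+u\in[0,D]$ for some $u\in W'$. In that case $\beta+W\supset[0,D]$, and the left side equals $e^{-\alpha}(1-e^{-D})$. The integral over $W'$ is at most
$$e^{-2\alpha}+\int_0^\alpha e^{-r}e^{-2(\alpha-r)}\,dr=e^{-\alpha}.$$
This proves (13).

**Step 4: averaging over the instance.** Draw $(a,b)$ uniformly from its square. For fixed $x$ and $n$, the point
$$P=(l,h^*)=\bigl(a+x/n,\ b-2(1+2\epsilon)\Delta-x/n\bigr)$$
is uniform on a square of side $w$. Each shift $\zeta$ that occurs in (13) has size $O(\Lambda/n)$, so it displaces a fraction $O(\Lambda/(nw))=O(1/\Lambda)$ of this square. By (10), $|\log G|\le C\log\Lambda$. Jensen's inequality now gives
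$$\mathbb E\,\frac{G(P-\zeta)}{G(P)}\ge\exp\bigl(\mathbb E\log G(P-\zeta)-\mathbb E\log G(P)\bigr)\ge\exp\Bigl(-\frac{C\log\Lambda}{\Lambda}\Bigr).$$
By (13), the ratio in (12) therefore has average at least $(2-o(1))(1-2\epsilon)\Lambda$. Summing over $n\in\mathcal N$, the average of $\Psi/\Lambda$ is at least
$$2(1-2\epsilon)\int_\epsilon^{1/\epsilon}e^{-2(1+2\epsilon)r}\,dr\int_0^{1/\epsilon}e^{-2x}\,dx-o(1).$$
Call the constant in this expression $c_\epsilon$. It tends to $1/2$ as $\epsilon\to0$.

For each $T$, choose $(a,b)$ at which $\Psi$ is at least its average. Along this sequence $\lambda_i=(1-o(1))\Lambda$ for $i\ge2$, so $B_T(\nu_{a,b})=(\kappa(\nu_{a,b})-o(1))\Lambda$. By (7) and Lemmas 9 and 10,
$$\frac{R_{\nu_{a,b}}(T)}{\log T}\ge\kappa(\nu_{a,b})+c_\epsilon-o(1).$$
Finally, $\kappa(\nu_{a,b})\to\frac12\sum_{i\ge2}\sigma_i^0$ and $\sigma_1^0=1$. Letting $\epsilon\to0$ proves both claims. ∎
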